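\documentclass{article}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round,authoryear]{natbib}
\usepackage{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\CE}{CE}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathbb V}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tV}{\widetilde{\mathbb V}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\bG}{\mathbb G}
\newcommand{\bF}{\mathbb F}
\newcommand{\bL}{\mathbb L}
\newcommand{\HS}{\mathrm{HS}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
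\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Risk Aversion as a View: Power-Utility Portfolios in\\ Gaussian Markets with Any Gaussian Information Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expert views arrive throughout an investment period and refer to many future dates, which makes dynamic programming difficult. We solve the unconstrained terminal-wealth problem of an investor with constant relative risk aversion $\gamma\neq1$ for every information flow that contains prices and is jointly Gaussian with returns. Volatility is constant and nondegenerate, the mean return rate is square integrable, and the covariance operator $C$ of standardized returns is the identity plus a Hilbert--Schmidt operator. Neither a Markov state nor a complete market is needed. The optimal certainty equivalent is finite if and only if the logarithmic investor's value is finite and $(1-\gamma)\|C\|<1$, and the second condition does not involve the information flow. In that case the optimal portfolio is the myopic log-optimal rule, applied to forecasts updated with one fictitious view: all excess returns will be zero, with precision $\gamma-1$ (a formal update when $\gamma<1$). The portfolio does not depend on which views will arrive later. We also obtain an exact formula for the value of information, which is additive over time and concave in the precision of independent view errors. For linear factor models we derive explicit policies with hidden factors, rolling forecasts, and views that arrive at random times independent of the market.
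\end{abstract}

\noindent{\bf Keywords:} Black--Litterman model, forward-looking views, Gaussian information flow, intertemporal hedging, value of information, well-posedness.

\section{Introduction}

An investor who uses expert forecasts receives them over time. Some concern the next quarter and some the next year. Some are published on a schedule and others come without warning. She needs to know how to trade on the forecasts she holds, whether to prepare for those still to come, and what each is worth.

\citet{AL} bring forward-looking views in the style of \citet{BL} into a dynamic factor model. Their investor receives a vector of views at time zero about the terminal value of the factors. They solve the resulting control problem, show that the views act on the optimal policy only through the terminal conditions of its differential equations, and prove that views do no harm on average. Their method starts from a Markov state for the conditional market. When views keep arriving, that state has to record the outstanding forecasts. With a rolling forecast it is infinite dimensional, and with random arrival times the dynamic programming equation becomes nonlocal.

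In this paper we solve the problem for all Gaussian information flows at once. The main idea is that risk aversion can itself be treated as a forward-looking view. An investor with relative risk aversion $\gamma$ adds to her real information the fictitious view that all excess returns up to her horizon will be zero, with precision $\gamma-1$. She updates her forecast of the next return by the usual Gaussian formula and acts on it myopically. We prove that this is exactly optimal. The single extra view produces both the factor $1/\gamma$ in the mean-variance holding and the entire intertemporal hedge.

\subsection*{Summary of contributions}
All results concern unconstrained investment for terminal wealth, with $\gamma\ne1$, in the Gaussian market of Assumption \ref{ass:market}.
\begin{enumerate}
\item We determine when the problem is well posed (Theorem \ref{thm:finite}). For any Gaussian information flow, the optimal certainty equivalent is finite exactly when the logarithmic value is finite and $(1-\gamma)\|C\|<1$. The critical risk aversion is thus the same for all flows with finite logarithmic value.

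\item Whenever the value is finite, we find it and the unique optimal strategy (Theorem \ref{thm:main}). The strategy is the drift of returns after the fictitious view. Equivalently, at each time the investor computes the best deterministic plan for the remaining horizon and carries out its first instant. Her position does not depend on the views she will receive later.

\item We express the value of additional Gaussian information as a time integral whose integrand depends only on what is known at that time. For finitely many views with independent errors, the value is jointly concave in their precision matrices (Corollary \ref{cor:value}).

\item In the linear factor model we reduce the solution to a Kalman filter and a Riccati equation (Theorem \ref{thm:factor}). Factors may be hidden, and views may have any release and target dates. The same policy is optimal for a random calendar that is independent of the market (Corollary \ref{cor:random}). For observed stable factors and $\gamma>1$, we compute the long-run value of a rolling forecast (Corollary \ref{cor:rolling}).
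\end{enumerate}

\subsection*{Literature review}
Power utility in Gaussian markets has mostly been studied one information structure at a time. \citet{KO} treat an observed mean-reverting drift and find that the value can be infinite when $\gamma<1$. \citet{Brendle} treats a hidden drift. Views on the current value of a hidden drift are added by \citet{DL} in continuous time and by \citet{GKWfixed} at fixed dates. Forward-looking views on returns and on factors are the subject of \citet{ALbl} and \citet{AL}. For views at Poisson times, \citet{GW} derive a degenerate integro-differential equation and construct $\varepsilon$-optimal strategies by regularization. We give an exactly optimal strategy in their model. \citet{GKWwell} give sufficient conditions for a finite value under partial information, and Theorem \ref{thm:factor} and Corollary \ref{cor:random} give a condition that is also necessary.

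General information is well understood for logarithmic utility \citep{PK}, and initial information is well understood in complete markets \citep{ABS}. The fact that finite utility forces prices to be semimartingales is due to \citet{AI}; Lemma \ref{lem:drift} is an elementary Gaussian case.

The closest results without a Markov state concern other objectives. \citet{DZ} in discrete time, and \citet{Dolinsky} in continuous time, maximize exponential utility for a Gaussian price when the investor sees past prices, possibly with a delay. Our Lemma \ref{lem:grid} is a counterpart, with side information and the power-utility objective, of the no-delay formula of \citet{DZ}. \citet{AMP} solve the Markowitz problem in quadratic Volterra models with operator Riccati equations. That a policy can ignore the future information schedule was observed by \citet{BD}, for exponential utility with price impact and a noisy preview. It is also visible in the formulas of \citet{PZ} for exponential utility and an unknown constant drift.

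Two ideas come from control theory. The first is that a quadratic cost can be read as a fictitious Gaussian observation \citep[see, e.g.,][]{Toussaint}. The second is the risk-sensitive certainty equivalence principle of \citet{Whittle} for finite-dimensional discrete-time systems, which is the model for Lemma \ref{lem:grid} and for the state estimate in Theorem \ref{thm:factor}. To our knowledge, the continuous-time solution for arbitrary Gaussian flows, its value formula, and the exact finiteness criterion are new.

\subsection*{Outline}
Section \ref{sec2} describes the market and the investor's information. Section \ref{sec3} defines the fictitious view, and Section \ref{sec4} states the general results. Section \ref{sec5} applies them to factor models, and Section \ref{sec6} concludes. The proofs are in the Appendix.

\subsection*{Notation}
We write $\Var$ for a variance or covariance matrix and $\preceq$ for the order of self-adjoint operators. The space $\bL=L^2([0,T];\mathbb R^N)$ has inner product $\langle\cdot,\cdot\rangle$, and $\bL_t$ is the subspace of functions that vanish before $t$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm. If $M$ is self-adjoint and Hilbert--Schmidt with eigenvalues $\mu_i$, then $\det_2(I+M)=\prod_i(1+\mu_i)e^{-\mu_i}$. This function is continuous in $\|\cdot\|_{\HS}$ \citep[Chapter 9]{Simon}.

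\section{Model Setup}\label{sec2}

\subsection{Financial Market}
On a complete probability space, let $\cH$ be a separable closed subspace of $L^2(\mathbb P)$ that contains the constants and whose elements are jointly Gaussian. There is a risk-free asset with constant rate $r_f$, and there are $N$ risky assets with
\[
dS(t)=\diag(S(t))\big(r_f\mathbf 1_N\,dt+(\Sigma^S)^{1/2}dR(t)\big),\qquad \Sigma^S\succ0 .
\]
The process $R$ is the standardized cumulative excess return.

\begin{assumption}\label{ass:market}
The process $R$ is continuous, starts at $0$, and has components in $\cH$. There are $m\in\bL$ and a self-adjoint Hilbert--Schmidt operator $K$ on $\bL$ such that, for all step functions $f$,
\[
\E\int_0^T f^\top dR=\langle f,m\rangle,\qquad \Var\Big[\int_0^T f^\top dR\Big]=\langle f,Cf\rangle,\qquad C:=I+K .
\]
\end{assumption}

This assumption is in force throughout. The integral extends by continuity to all $f\in\bL$. The number $\|C\|\geq1$ is the supremum, over deterministic positions, of the ratio between the variance of the gain and its quadratic variation.

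\begin{remark}\label{rem:scope}
The assumption holds if $R$ is a Brownian motion plus $\int_0^\cdot a(s)ds$, where $a$ is jointly Gaussian with it and $\E\int_0^T|a|^2ds<\infty$. Indeed, the centered integral is then an isometry plus a Hilbert--Schmidt map. It also holds for every Gaussian law equivalent to Wiener measure \citep{Shepp}. An example is mixed fractional Brownian motion with Hurst index above $3/4$ \citep{Cheridito}.
\end{remark}

\subsection{Expert Views and Information Flows}

\begin{definition}
A Gaussian information flow is an increasing family $(\cH_t)_{t\in[0,T]}$ of closed subspaces of $\cH$ such that $\cH_t$ contains the constants and the components of $R(t)$. We identify it with the filtration $\bG=(\cG_t)$, where $\cG_t$ is generated by $\cH_t$ and the null sets.
\end{definition}

A view is any element of $\cH$, and releasing it at time $\tau$ adds it to $\cH_t$ for $t\geq\tau$. It may be exact or noisy, and it may concern any linear functional of past or future returns, factors or parameters. There may be infinitely many views, with correlated errors.

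The $n$th \emph{grid} has step $\Delta=T2^{-n}$, dates $t_k=k\Delta$ and cells $[t_k,t_{k+1})$. Put $x_k=\Delta^{-1/2}(R(t_{k+1})-R(t_k))$. The value of the flow to a logarithmic investor who trades on grids is
\[
\cK(\bG):=\frac12\sup_n\sum_k\E\big|\E[x_k\mid\cG_{t_k}]\big|^2 .
\]
Let $\cA$ be the Hilbert space of processes $\theta\in L^2([0,T];\cH^N)$ with $\theta(t)\in\cH_t^N$ for almost every $t$. Its norm is given by $\|\theta\|^2=\E\int_0^T|\theta|^2dt$.

\begin{lemma}\label{lem:drift}
We have $\cK(\bG)<\infty$ if and only if $dR=\lambda\,dt+dB$ for some $\lambda\in\cA$ and some $\bG$-Brownian motion $B$. In that case $\cK(\bG)=\frac12\|\lambda\|^2$.
\end{lemma}

Noisy views with a finite total signal-to-noise ratio preserve this property.

\begin{lemma}\label{lem:noisy}
Let $\bF$ and $\bG$ be Gaussian flows and let $\xi_1,\xi_2,\ldots\in\cH$. Let $e_1,e_2,\ldots\in\cH$ be independent standard normal variables, independent of $\cF_T\vee\sigma(\xi_1,\xi_2,\ldots)$. If $\cG_t\subset\cF_t\vee\sigma(\xi_i+e_i:i\geq1)$ for all $t$, then
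$\cK(\bG)\leq\cK(\bF)+\frac12\|C\|\sum_i\Var[\xi_i]$.
\end{lemma}

\subsection{The Investor's Problem}
Let $\pi(t)$ be the vector of fractions of wealth in the risky assets, and put $\theta=(\Sigma^S)^{1/2}\pi$. Terminal wealth is $Z(T)=Z(0)\exp(r_fT+\Phi(\theta))$, where
\[
\Phi(\theta)=\int_0^T\theta^\top dR-\frac12\int_0^T|\theta|^2dt .
\]
The investor has utility $z^{1-\gamma}/(1-\gamma)$ with $\gamma>0$ and $\gamma\neq1$. We write
\[
\kappa:=\gamma-1 .
\]
Maximizing expected utility is equivalent to maximizing the certainty equivalent excess log-return
\[
\CE(\theta):=-\frac1\kappa\log\E\,e^{-\kappa\Phi(\theta)} .
\]
The expectation is taken before any information is revealed, including $\cG_0$.

A strategy is \emph{simple} if, for some grid, it is constant and $\cG_{t_k}$-measurable on each cell $[t_k,t_{k+1})$. It may depend on the data nonlinearly. We define
\[
V(\bG):=\sup\{\CE(\theta):\theta\text{ simple}\},
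\]
which makes sense even if $R$ is not a $\bG$-semimartingale. When $\cK(\bG)<\infty$, a \emph{strategy} is any progressively measurable $\theta$ with $\int_0^T|\theta|^2dt<\infty$ almost surely. We impose no other admissibility condition.

\section{Risk Aversion as a View}\label{sec3}

In this section we assume
\begin{equation}\label{eq:W}
(1-\gamma)\|C\|<1,
\end{equation}
which always holds when $\gamma>1$. Then $\Lambda:=(I+\kappa C)^{-1}$ is bounded and positive. For $\xi\in\cH$, define $r(\xi)\in\bL$ by $\langle r(\xi),f\rangle=\Cov(\xi,\int f^\top dR)$.

\begin{definition}\label{def:tilde}
The risk-adjusted mean and variance of $\xi\in\cH$ are
\begin{equation}\label{eq:tilde}
\tE[\xi]=\E[\xi]-\kappa\langle r(\xi),\Lambda m\rangle,\qquad
\tV[\xi]=\Var[\xi]-\kappa\langle r(\xi),\Lambda r(\xi)\rangle .
\end{equation}
Risk-adjusted covariances and second moments $\tE[\xi\eta]$ are derived from these in the usual way.
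\end{definition}

For $\gamma>1$, these are the Black--Litterman update formulas for the view
\[
dR(t)+\kappa^{-1/2}\,dW^\circ(t)=0\qquad\text{for all }t\in[0,T],
\]
where $W^\circ$ is an independent Brownian motion. For $\gamma<1$ the same formulas are used with a negative precision. The risk-adjusted law is not equivalent to $\mathbb P$, so we use it only through its moments on $\cH$.

Suppose now that $\cK(\bG)<\infty$. Define $m_t\in\bL_t$ and an operator $C_t$ on $\bL_t$ by
\[
m_t(s)=\E[\lambda(s)\mid\cG_t]\quad(s\geq t),\qquad \langle f,C_tf\rangle=\Var\Big[\int_t^Tf^\top dR\,\Big|\,\cG_t\Big].
\]
The operator $C_t$ is deterministic. An investor who commits at time $t$ to the positions $f\in\bL_t$ has conditional certainty equivalent $\langle f,m_t\rangle-\frac12\langle f,(I+\kappa C_t)f\rangle$. This static mean-variance objective is maximized by the \emph{plan}
\begin{equation}\label{eq:plan}
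\varphi_t:=(I+\kappa C_t)^{-1}m_t .
\end{equation}

\begin{proposition}\label{prop:tilde}
Assume \eqref{eq:W}.
\begin{enumerate}
\item[(i)] The form $\tE[\xi\eta]$ is an inner product on $\cH$, equivalent to that of $L^2(\mathbb P)$. We write $\tE[\,\cdot\mid\cH_t]$ for the orthogonal projection onto $\cH_t$ in this inner product.
\item[(ii)] The map $v\mapsto v^\sharp:=v+\kappa\int r(v)^\top dR$ is a bijection from $\{v\in\cH:\E v=0\}$ onto $\{\xi\in\cH:\tE\xi=0\}$, and $\tE[v^\sharp\eta]=\E[v\eta]$ for all $\eta\in\cH$.
\item[(iii)] If $\cK(\bG)<\infty$, then $\tE[\int f^\top dR\mid\cH_t]=\langle f,\varphi_t\rangle$ for all $f\in\bL_t$.
\end{enumerate}
\end{proposition}

Part (iii) says that the plan is the risk-adjusted forecast of the path of future returns.

\section{Control Problem}\label{sec4}

\subsection{Well-Posedness}

\begin{theorem}\label{thm:finite}
For every Gaussian information flow $\bG$,
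\[
V(\bG)<\infty\quad\Longleftrightarrow\quad \cK(\bG)<\infty\ \text{ and }\ (1-\gamma)\|C\|<1 .
\]
\end{theorem}

The first condition does not involve preferences. If the logarithmic value is infinite, then every investor, however risk averse, has an infinite certainty equivalent. The second condition does not involve the flow. If it fails, prices alone give an infinite value. Since $V$ increases with the filtration, the same threshold $\gamma>1-1/\|C\|$ applies to any filtration, Gaussian or not, that lies between the price filtration and a Gaussian flow with $\cK<\infty$.

\subsection{Value Function and Optimal Policy}
When $\cK(\bG)<\infty$, let $h(s,u)\in\mathbb R^{N\times N}$ be the response of the drift at time $s$ to a return shock at time $u$. It is defined by
\[
\Cov\Big(\lambda(s),\int_0^Tf^\top dB\Big)=\int_0^Th(s,u)f(u)\,du,\qquad f\in\bL .
\]
Then $h(s,u)=0$ for $u>s$, and $\iint|h|^2\leq\|\lambda\|^2$ by Bessel's inequality.

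\begin{theorem}\label{thm:main}
Let $\bG$ be a Gaussian flow with $\cK(\bG)<\infty$, and assume \eqref{eq:W}. The maximum of $\CE$ over all strategies equals $V(\bG)$. It is attained by a strategy $\theta^*\in\cA$, and the maximizer is unique up to $dt\otimes d\mathbb P$-null sets. Moreover:
\begin{enumerate}
\item[(a)] The strategy $\theta^*$ is the risk-adjusted drift of returns. That is, it is the only element of $\cA$ with
\begin{equation}\label{eq:tildedrift}
\tE\Big[R(t)-R(s)-\int_s^t\theta^*(u)\,du\,\Big|\,\cH_s\Big]=0,\qquad 0\leq s<t\leq T .
\end{equation}
\item[(b)] The strategy $\theta^*$ is the first instant of the plan. For almost every $t$, with the limit taken in $L^2(\mathbb P)$,
\begin{equation}\label{eq:policy}
\theta^*(t)=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_t^{t+\varepsilon}\varphi_t(s)\,ds
=\underbrace{\frac1\gamma\lambda(t)}_{\text{myopic}}\ \underbrace{-\,\frac\kappa\gamma\int_t^Th(s,t)^\top\varphi_t(s)\,ds}_{\text{hedge}} .
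\end{equation}
\item[(c)] The value is
\begin{equation}\label{eq:value}
V(\bG)=\frac12\langle m,\Lambda m\rangle-\frac1{2\kappa}\log{\det}_2(\gamma\Lambda)+\frac\gamma2\int_0^T\Tr\tV[\theta^*(t)]\,dt .
\end{equation}
\end{enumerate}
\end{theorem}

The determinant is defined because $\gamma\Lambda-I=-\kappa\Lambda K$ is Hilbert--Schmidt. Both theorems are proved in Appendix \ref{app:4}.

A logarithmic investor holds $\theta=\lambda$, her forecast of the next return. By (a), every other investor follows the same rule after adding the fictitious view. Part (b) bears on the experiments of \citet{AL}, in which a repeatedly re-solved static Black--Litterman portfolio falls short of the dynamic policy. Their static investor chooses one weight vector for the remaining horizon. If she instead maximizes her certainty equivalent over deterministic paths of weights, and re-solves continuously, she attains the dynamic optimum.

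\begin{example}
Let $R$ be a scalar Brownian motion, and release $Y=R(T)+\epsilon$ at time $0$, where $\epsilon\sim\mathcal N(0,\omega^2)$ is independent of $R$. Here $C=I$ and $m=0$. The fictitious view divides the variance of $R$ by $\gamma$ and leaves $\epsilon$ unchanged. Hence
\[
\theta^*(t)=\frac{Y-R(t)}{T-t+\gamma\omega^2},\qquad V(\bG)=\frac12\log\Big(1+\frac T{\gamma\omega^2}\Big).
\]
In the language of \citet{ALbl}, the investor uses the drift of a bridge whose hitting time has moved from $T+\omega^2$ to $T+\gamma\omega^2$.
\end{example}

\subsection{The Value of Views}
Only the last term of \eqref{eq:value} depends on the flow.

\begin{corollary}\label{cor:value}
Assume \eqref{eq:W}. Let $\bF$ and $\bG$ be Gaussian flows with finite $\cK$ and optimal strategies $\theta^{\bF}$ and $\theta^{\bG}$.
\begin{enumerate}
\item[(i)] We have $\theta^{\bF}(t)=\theta^{\bG}(t)$ for almost every $t$ at which $\cF_t=\cG_t$.
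\item[(ii)] If $\cF_t\subset\cG_t$ for all $t$, then $\theta^{\bF}(t)=\tE[\theta^{\bG}(t)\mid\cH^{\bF}_t]$ for almost every $t$, and
\begin{equation}\label{eq:voi}
V(\bG)-V(\bF)=\frac\gamma2\int_0^T\tE\big|\theta^{\bG}(t)-\theta^{\bF}(t)\big|^2dt .
\end{equation}
\item[(iii)] Add to $\bF$ finitely many views $Y_j=\xi_j+\Omega_j^{1/2}e_j$, released at fixed dates. Here $\xi_j$ and $e_j$ are vectors with components in $\cH$, and $\Omega_j\succ0$. The $e_j$ are standard normal, independent of each other and of $\cF_T\vee\sigma(\xi_1,\xi_2,\ldots)$. Then the resulting value is finite, nondecreasing and jointly concave in the matrices $\Omega_j^{-1}$.
\end{enumerate}
\end{corollary}

By (i), the investor has no hedging demand for views that have not yet arrived. By (i) and (ii), a view earns a return at each instant at which it is held, and this return depends only on the view and on what else is known at that instant. Delaying the view from $\tau$ to $\tau'$ forfeits exactly the part of \eqref{eq:voi} over $[\tau,\tau']$. By (iii), choosing the precision of experts under a convex cost, measured in units of log-return, is a convex optimization problem.

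\section{Dynamic Factor Models with Many Views}\label{sec5}

We now take the market of \citet{AL},
\[
dX=\Theta(\mu-X)\,dt+L^XdW,\qquad dS=\diag(S)\big((\alpha+\beta X)\,dt+L^SdW\big),
\]
where $X(0)\sim\mathcal N(x_0,\Gamma_0)$ in $\mathbb R^d$ is independent of the Brownian motion $W$. We assume only that $\Sigma^S=L^S(L^S)^\top\succ0$. The matrices $\Theta$, $L^X$ and $\Gamma_0$ may be singular, so an unknown intercept can be included as a constant factor. Put $\Sigma^X=L^X(L^X)^\top$ and $\Sigma^{S,X}=L^S(L^X)^\top$, and let
\[
(\bar\alpha,\bar\beta,\sigma)=(\Sigma^S)^{-1/2}\,(\alpha-r_f\mathbf 1_N,\ \beta,\ L^S),\qquad \rho=L^X\sigma^\top .
\]
Then $dR=(\bar\alpha+\bar\beta X)\,dt+\sigma\,dW$ and $\sigma\sigma^\top=I$. Assumption \ref{ass:market} holds by Remark \ref{rem:scope}.

There are two kinds of views. Their errors are independent of each other and of $(X(0),W)$.
\begin{itemize}
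\item Finitely many views $Y_j=P_jX(T_j)+\epsilon_j$, with $\epsilon_j\sim\mathcal N(0,\Omega_j)$ and $\Omega_j\succ0$. View $j$ is released at time $\tau_j$. The dates $\tau_j,T_j\in[0,T]$ are arbitrary.
\item A rolling forecast $dY(s)=PX(s)\,ds+\Omega^{1/2}dW'(s)$, where $W'$ is a Brownian motion and $\Omega\succ0$. At time $t$ it has been released up to $s=(t+\ell)\wedge T$, where $\ell\geq0$ is the lead. Taking $P=0$ removes it.
\end{itemize}
The investor's flow $\bG$ consists of past prices, the released views, and the history of a fixed subset of the factors. The subset may be empty or may contain all of them. The benchmark $\bF^0$ is the flow generated by $X(0)$ and the history of $W$, with no views.

\subsection{Optimal Policy}
Define
\begin{align*}
\mathsf R(A)&=A\Sigma^XA-A\Theta-\Theta^\top A-\tfrac\kappa\gamma(\bar\beta+\rho^\top A)^\top(\bar\beta+\rho^\top A),\\
\mathsf S(A,b)&=(A\Sigma^X-\Theta^\top)b+A\Theta\mu-\tfrac\kappa\gamma(\bar\beta+\rho^\top A)^\top(\bar\alpha+\rho^\top b).
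\end{align*}
The no-views equations of \citet{AL} are $A_0'+\mathsf R(A_0)=0$ and $b_0'+\mathsf S(A_0,b_0)=0$, with zero terminal values. At time $t$, collect the released views about later dates in the following measures on $(t,T]$:
\begin{align*}
J_t(ds)&=\sum_{j:\,\tau_j\leq t<T_j}P_j^\top\Omega_j^{-1}P_j\,\delta_{T_j}(ds)+\mathbf 1_{\{s\leq t+\ell\}}P^\top\Omega^{-1}P\,ds,\\
q_t(ds)&=\sum_{j:\,\tau_j\leq t<T_j}P_j^\top\Omega_j^{-1}Y_j\,\delta_{T_j}(ds)+\mathbf 1_{\{s\leq t+\ell\}}P^\top\Omega^{-1}\,dY(s).
\end{align*}
Let $(A^t,b^t)$ be the right-continuous solution on $[t,T]$ of
\begin{equation}\label{eq:ric}
dA^t+\mathsf R(A^t)\,ds=J_t(ds),\qquad db^t+\mathsf S(A^t,b^t)\,ds=-q_t(ds),\qquad A^t(T)=0,\quad b^t(T)=0,
\end{equation}
and put $A_1(t)=A^t(t)$ and $b_1(t)=b^t(t)$. The rest of the investor's information at time $t$ refers to dates up to $t$. Let $\hat x(t)$ and $\Gamma(t)$ be the conditional mean and covariance of $X(t)$ under $\mathbb P$ given this part alone.

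\begin{theorem}\label{thm:factor}
For any choice of views and observed factors as above, $V(\bG)<\infty$ if and only if
\begin{equation}\label{eq:Wfactor}
A_0\text{ exists on }[0,T]\qquad\text{and}\qquad \Gamma_0^{1/2}A_0(0)\Gamma_0^{1/2}\prec I .
\end{equation}
This condition is equivalent to \eqref{eq:W}, so it always holds for $\gamma>1$. When it holds, \eqref{eq:ric} has a solution, $I-\Gamma(t)A_1(t)$ is invertible, and the optimal policy is
\begin{equation}\label{eq:pifactor}
\begin{aligned}
\pi^*(t)&=\frac1\gamma(\Sigma^S)^{-1}\Big(\alpha+\beta\tilde x(t)-r_f\mathbf 1_N+\Sigma^{S,X}\big(A_1(t)\tilde x(t)+b_1(t)\big)\Big),\\
\tilde x(t)&=\big(I-\Gamma(t)A_1(t)\big)^{-1}\big(\hat x(t)+\Gamma(t)b_1(t)\big).
\end{aligned}
\end{equation}
The value satisfies
\begin{equation}\label{eq:Vfactor}
\begin{aligned}
V(\bG)=V(\bF^0)&+\frac1{2\gamma}\int_0^T\Tr\big[\rho^\top(A_0-A_1)\rho\big]\,dt\\
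&-\frac1{2\gamma}\int_0^T\Tr\big[(\bar\beta+\rho^\top A_1)(I-\Gamma A_1)^{-1}\Gamma(\bar\beta+\rho^\top A_1)^\top\big]\,dt .
\end{aligned}
\end{equation}
\end{theorem}

The first integral is the gain from forward-looking views, and the second is the loss from hidden factors. The estimate $\tilde x$ is a risk-adjusted version of the two-filter smoother of \citet{FP}. With observed factors and a single view with $\tau_1=0$ and $T_1=T$, we have $\Gamma=0$, and \eqref{eq:pifactor} is the policy in Theorem 5.2 of \citet{AL}. In that case \eqref{eq:Vfactor} turns the inequality in their Proposition 5.1 into an exact formula.

\subsection{Views at Random Times}

\begin{corollary}\label{cor:random}
Let the calendar $\mathbf c=(\tau_j,T_j,P_j,\Omega_j)_j$ be random and almost surely finite. Assume that it is independent of $X(0)$, $W$, $W'$ and the standardized view errors, and that the investor learns its $j$th entry at time $\tau_j$. Under \eqref{eq:Wfactor}, the policy \eqref{eq:pifactor} is optimal. Its certainty equivalent is $-\kappa^{-1}\log\E\,e^{-\kappa V(\mathbf c)}$, where $V(\mathbf c)$ is given by \eqref{eq:Vfactor}.

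If $\ell=0$ and $T_j\leq\tau_j$ for all $j$, then the value is finite if and only if \eqref{eq:Wfactor} holds.
\end{corollary}

In the model of \citet{GW}, the excess drift is a hidden factor $X$, we have $\Sigma^{S,X}=0$, and views on the current value of $X$ arrive at Poisson times. Under \eqref{eq:Wfactor} the optimal policy is therefore
\[
\pi^*(t)=\frac1\gamma(\Sigma^S)^{-1}\big(I-\Gamma(t)A_0(t)\big)^{-1}\big(\hat x(t)+\Gamma(t)b_0(t)\big).
\]
As a function of the filter $(\hat x,\Gamma)$, it depends on neither the arrival intensity nor the reliability of future experts.

\subsection{Rolling Forecasts}

\begin{corollary}\label{cor:rolling}
Let $\gamma>1$, and let the eigenvalues of $\Theta$ have positive real parts. Suppose that all factors are observed and that the rolling forecast is the only view. Then $A_0(t)$ has a limit $A_\infty$ as $T-t\to\infty$, and
\[
g(\ell):=\lim_{T\to\infty}\frac{V(\bG)-V(\bF^0)}T=\frac1{2\gamma}\Tr\big[\rho^\top Q(\ell)\rho\big].
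\]
Here $Q'=J+QF+F^\top Q-Q\tilde\Sigma Q$ and $Q(0)=0$, with
\[
J=P^\top\Omega^{-1}P,\qquad \tilde\Sigma=\Sigma^X-\tfrac\kappa\gamma\rho\rho^\top,\qquad F=\tilde\Sigma A_\infty-\Theta-\tfrac\kappa\gamma\rho\bar\beta .
\]
If $d=N=1$ and $\Sigma^X>0$, then
\[
g(\ell)=\frac{\rho^2}{2\gamma}\,\frac J{f+\nu\coth(\nu\ell)},\qquad
f=\sqrt{\Theta^2+\tfrac\kappa\gamma\big(2\Theta\rho\bar\beta+\Sigma^X\bar\beta^2\big)},\qquad \nu=\sqrt{f^2+J\tilde\Sigma}.
\]
\end{corollary}

In the scalar case with $\rho\ne0$ and $\ell>0$, the value grows like the square root of the precision $J$ as $J\to\infty$. A lead of a few multiples of $1/\nu$ captures almost all of it. More precise forecasts therefore need less lead.

\section{Conclusion}\label{sec6}
In the Gaussian markets studied here, dynamic portfolio choice with power utility reduces to one additional Gaussian update. This reduction gives the optimal policy, the value of every Gaussian information flow, and the exact boundary of well-posedness. The argument relies on conditional covariances that do not depend on realized prices or views. It does not cover non-Gaussian view errors, experts whose timing responds to the market, portfolio constraints, or intermediate consumption.

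\begin{thebibliography}{99}

\bibitem[Abdelhakmi and Lim(2025a)]{AL}
A.~Abdelhakmi and A.~E.~B. Lim. Dynamic factor models with forward-looking views. arXiv:2509.11528, 2025a.

\bibitem[Abdelhakmi and Lim(2025b)]{ALbl}
A.~Abdelhakmi and A.~E.~B. Lim. Dynamic Black--Litterman. \emph{Operations Research}, 2025b. Earlier version: arXiv:2404.18822.

\bibitem[Abi~Jaber et~al.(2021)]{AMP}
E.~Abi~Jaber, E.~Miller, and H.~Pham. Markowitz portfolio selection for multivariate affine and quadratic Volterra models. \emph{SIAM Journal on Financial Mathematics}, 12:369--409, 2021.

\bibitem[Amendinger et~al.(2003)]{ABS}
J.~Amendinger, D.~Becherer, and M.~Schweizer. A monetary value for initial information in portfolio optimization. \emph{Finance and Stochastics}, 7:29--46, 2003.

\bibitem[Ankirchner and Imkeller(2005)]{AI}
S.~Ankirchner and P.~Imkeller. Finite utility on financial markets with asymmetric information and structure properties of the price dynamics. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 41:479--503, 2005.

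\bibitem[Bank and Dolinsky(2023)]{BD}
P.~Bank and Y.~Dolinsky. Optimal investment with a noisy signal of future stock prices. arXiv:2302.10485, 2023.

\bibitem[Black and Litterman(1992)]{BL}
F.~Black and R.~Litterman. Global portfolio optimization. \emph{Financial Analysts Journal}, 48(5):28--43, 1992.

\bibitem[Brendle(2006)]{Brendle}
S.~Brendle. Portfolio selection under incomplete information. \emph{Stochastic Processes and their Applications}, 116:701--723, 2006.

\bibitem[Cheridito(2001)]{Cheridito}
P.~Cheridito. Mixed fractional Brownian motion. \emph{Bernoulli}, 7:913--934, 2001.

\bibitem[Davis and Lleo(2013)]{DL}
M.~Davis and S.~Lleo. Black--Litterman in continuous time: The case for filtering. \emph{Quantitative Finance Letters}, 1, 2013.

\bibitem[Dolinsky(2023)]{Dolinsky}
Y.~Dolinsky. Exponential utility maximization with delay in a continuous time Gaussian framework. arXiv:2311.17270, 2023.

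\bibitem[Dolinsky and Zuk(2023)]{DZ}
Y.~Dolinsky and O.~Zuk. Exponential utility maximization in a discrete time Gaussian framework. \emph{SIAM Journal on Financial Mathematics}, 14:SC31--SC41, 2023.

\bibitem[Fraser and Potter(1969)]{FP}
D.~Fraser and J.~Potter. The optimum linear smoother as a combination of two optimum linear filters. \emph{IEEE Transactions on Automatic Control}, 14:387--390, 1969.

\bibitem[Gabih and Wunderlich(2023)]{GW}
A.~Gabih and R.~Wunderlich. Portfolio optimization in a market with hidden Gaussian drift and randomly arriving expert opinions: Modeling and theoretical results. arXiv:2308.02049, 2023.

\bibitem[Gabih et~al.(2022)]{GKWwell}
A.~Gabih, H.~Kondakji, and R.~Wunderlich. Well posedness of utility maximization problems under partial information in a market with Gaussian drift. arXiv:2205.08614, 2022.

\bibitem[Gabih et~al.(2024)]{GKWfixed}
A.~Gabih, H.~Kondakji, and R.~Wunderlich. Power utility maximization with expert opinions at fixed arrival times in a market with hidden Gaussian drift. \emph{Annals of Operations Research}, 341:897--936, 2024.

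\bibitem[Janson(1997)]{Janson}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Kim and Omberg(1996)]{KO}
T.~S. Kim and E.~Omberg. Dynamic nonmyopic portfolio behavior. \emph{Review of Financial Studies}, 9:141--161, 1996.

\bibitem[Pikovsky and Karatzas(1996)]{PK}
I.~Pikovsky and I.~Karatzas. Anticipative portfolio optimization. \emph{Advances in Applied Probability}, 28:1095--1122, 1996.

\bibitem[Pohlschmidt and Zhu(2026)]{PZ}
T.~Pohlschmidt and S.~Zhu. Ex ante and scenario-conditional value of information in dynamic portfolio choice. arXiv:2610.14821, 2026.

\bibitem[Robbins(1970)]{Robbins}
H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41:1397--1409, 1970.

\bibitem[Shepp(1966)]{Shepp}
L.~A. Shepp. Radon--Nikodym derivatives of Gaussian measures. \emph{Annals of Mathematical Statistics}, 37:321--354, 1966.

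\bibitem[Simon(2005)]{Simon}
B.~Simon. \emph{Trace Ideals and Their Applications}. American Mathematical Society, second edition, 2005.

\bibitem[Sun et~al.(2016)]{SLY}
J.~Sun, X.~Li, and J.~Yong. Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems. \emph{SIAM Journal on Control and Optimization}, 54:2274--2308, 2016.

\bibitem[Toussaint(2009)]{Toussaint}
M.~Toussaint. Robot trajectory optimization using approximate inference. In \emph{Proceedings of the 26th International Conference on Machine Learning}, 2009.

\bibitem[Whittle(1981)]{Whittle}
P.~Whittle. Risk-sensitive linear/quadratic/Gaussian control. \emph{Advances in Applied Probability}, 13:764--777, 1981.

\end{thebibliography}

\newpage
\begin{appendices}
\renewcommand{\theequation}{EC.\arabic{equation}}
\setcounter{equation}{0}

\section{Sections \ref{sec2} and \ref{sec3}}

Let $\Pi_n$ denote averaging over the cells of the $n$th grid. We identify $(v_k)\in(\mathbb R^N)^{2^n}$ isometrically with the step function equal to $\Delta^{-1/2}v_k$ on cell $k$. The vector $x=(x_k)$ then has mean $m^n=\Pi_nm$ and covariance $C^n=\Pi_nC\Pi_n$. A subscript $kk$ denotes the $k$th diagonal block, of size $N\times N$.

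On $\cH$, conditioning on $\cG_t$ is the orthogonal projection onto $\cH_t$. These projections increase with $t$ and $\cH$ is separable, so they are strongly continuous outside a countable set of times.

Let $\cA_n$ be the subspace of $\cA$ of processes that are simple on the $n$th grid. For $\theta\in\cA$, the process equal to $\E[(\Pi_n\theta)(t)\mid\cG_{t_k}]$ on cell $k$ belongs to $\cA_n$. It converges to $\theta$, because $\Pi_n\theta\to\theta$ and the projections are continuous at almost every time. Thus $\bigcup_n\cA_n$ is dense in $\cA$, and every element of $\cA$ has a predictable version.

\subsection{Proof of Lemma \ref{lem:drift}}
Let $\lambda^n=\Delta^{-1/2}\E[x_k\mid\cG_{t_k}]$ on cell $k$. Then $\cK=\frac12\sup_n\|\lambda^n\|^2$, and
\[
\E\int_0^T\eta^\top dR=\E\int_0^T\eta^\top\lambda^n\,dt\qquad\text{for }\eta\in\cA_n .
\]
Hence $\lambda^n$ is the projection of $\lambda^{n+1}$ onto $\cA_n$.

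If $\cK<\infty$, then $\lambda^n$ converges to some $\lambda\in\cA$, and the displayed identity holds with $\lambda$ in place of $\lambda^n$. Put $B=R-\int_0^\cdot\lambda\,ds$. For grid dates $s<t$, the increment $B(t)-B(s)$ is orthogonal to $\cH_s$. This extends to all $s<t$ by $L^2$ continuity, approximating $s$ from above. The increment is therefore centered and independent of $\cG_s$.

For a grid date $t$ we have $\Var[B(t)]=\sum_{t_k<t}\Var[B(t_{k+1})-B(t_k)]$. Since $\sum_k\E|\int_{t_k}^{t_{k+1}}\lambda\,ds|^2\leq\Delta\|\lambda\|^2$, replacing $B$ by $R$ changes this sum by $o(1)$. The resulting sum is $tI+\Delta\sum_{t_k<t}(\Pi_nK\Pi_n)_{kk}$, and its second term has norm at most $\sqrt{T\Delta}\,\|K\|_{\HS}$. So $\Var[B(t)]=tI$, and $B$ is a $\bG$-Brownian motion.

Conversely, if $dR=\lambda\,dt+dB$, then $\lambda^n$ is the projection of $\lambda$ onto $\cA_n$. Hence $\lambda^n\to\lambda$ and $\cK=\frac12\|\lambda\|^2$. \hfill$\square$

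\subsection{Proof of Lemma \ref{lem:noisy}}
Since $\cK$ increases with the flow, we may take $\cG_t=\cF_t\vee\sigma(\xi_i+e_i:i\geq1)$. Let $\nu_k=x_k-\E[x_k\mid\cF_{t_k}]$. Then $\E[x_k\mid\cG_{t_k}]$ is the orthogonal sum of $\E[x_k\mid\cF_{t_k}]$ and $\E[\nu_k\mid\cG_{t_k}]$. The last term is the projection of $\nu_k$ onto the span of the variables $\xi_i-\E[\xi_i\mid\cF_{t_k}]+e_i$. Their Gram matrix dominates $I$, so
\[
\E\big|\E[\nu_k\mid\cG_{t_k}]\big|^2\leq\sum_i|\Cov(\nu_k,\xi_i)|^2 .
\]
The $\nu_k$ are mutually orthogonal and $\Var[\nu_k]\preceq\|C\|I$. Bessel's inequality gives $\sum_k|\Cov(\nu_k,\xi_i)|^2\leq\|C\|\Var[\xi_i]$. Summing over $i$ proves the lemma. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:tilde}}
Let $\cR f=\int f^\top dR-\langle f,m\rangle$. This operator maps $\bL$ into the centered part $\cH^\circ$ of $\cH$. We have $\cR^*\cR=C$, and $\cR^*=r$ on $\cH^\circ$.

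(i) On $\cH^\circ$, $\tV$ is the quadratic form of $I-\kappa\cR\Lambda\cR^*=(I+\kappa\cR\cR^*)^{-1}$. By \eqref{eq:W}, this operator is bounded and bounded away from zero. The functional $\tE$ is bounded and $\tE[1]=1$. This proves (i).

(ii) The centered part of $v^\sharp$ is $(I+\kappa\cR\cR^*)v$. The risk-adjusted covariance of $v^\sharp$ and $\eta$ is therefore $\Cov(v,\eta)$. Also $r(v^\sharp)=(I+\kappa C)r(v)$, so $\tE[v^\sharp]=\kappa\langle r(v),m\rangle-\kappa\langle r(v),m\rangle=0$. The map is bijective because $I+\kappa\cR\cR^*$ is invertible.

(iii) For $g\in\bL_t$, the variable $v=\int g^\top dR-\langle g,m_t\rangle$ is orthogonal to $\cH_t$, and $r(v)=C_tg$. By (ii),
\[
v^\sharp=\int\big((I+\kappa C_t)g\big)^\top dR-\langle g,m_t\rangle
\]
satisfies $\tE[v^\sharp\mid\cH_t]=0$. Since $0\preceq C_t\preceq\|C\|I$, we may take $g=(I+\kappa C_t)^{-1}f$. \hfill$\square$

\section{Section \ref{sec4}}\label{app:4}

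We first solve the problem exactly on each grid and then pass to the limit. Under \eqref{eq:W}, put $\delta=\min\{1,1+\kappa\|C\|\}$. Then $0<\delta\leq\gamma$, and $I+\kappa C'\succeq\delta I$ whenever $0\preceq C'\preceq\|C\|I$.

\subsection{The Problem on a Grid}
Assume \eqref{eq:W} and fix $n$. Let $\Lambda^n=(I+\kappa C^n)^{-1}$ on the range of $\Pi_n$. Completing the square gives
\begin{equation}\label{eq:norm}
\E\,e^{-\kappa|x|^2/2}=(\det\Lambda^n)^{1/2}\exp\big(-\tfrac\kappa2\langle m^n,\Lambda^nm^n\rangle\big).
\end{equation}
Let $\widetilde{\mathbb P}^n$ be the probability whose density with respect to $\mathbb P$ is proportional to $e^{-\kappa|x|^2/2}$. Under it, $x$ is normal with mean $\Lambda^nm^n$ and covariance $(I-\Lambda^n)/\kappa$. Every element of $\cH$ is an affine function of $x$ plus an independent normal variable. Hence $\cH$ remains Gaussian under $\widetilde{\mathbb P}^n$, and its moments $\tE^n$ and $\tV^n$ are given by \eqref{eq:tilde} with $\Lambda^n\Pi_n$ in place of $\Lambda$. The operators $\Lambda^n\Pi_n$ have norm at most $1/\delta$ and converge strongly to $\Lambda$. Therefore
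\begin{equation}\label{eq:forms}
\text{the forms }\tE^n[\xi\eta]\text{ on }\cH\text{ are uniformly bounded and converge pointwise to }\tE[\xi\eta].
\end{equation}

Let $m^n_k$ and $C^n_k$ be the conditional mean and covariance of $(x_j)_{j\geq k}$ given $\cG_{t_k}$, under $\mathbb P$. Put $\Lambda^n_k=(I+\kappa C^n_k)^{-1}$. Let $u_k$ be the first block of $\Lambda^n_km^n_k$, and let $D_k\succ0$ be the first diagonal block of $\Lambda^n_k$. The matrix $D_k$ is deterministic. The variables $x_j$ with $j<k$ are $\cG_{t_k}$-measurable, so the same completion of the square shows that
\begin{equation}\label{eq:cond}
x_k\mid\cG_{t_k}\ \sim\ \mathcal N\big(u_k,(I-D_k)/\kappa\big)\qquad\text{under }\widetilde{\mathbb P}^n .
\end{equation}
The law of total variance now gives
\begin{equation}\label{eq:total}
D_k=\Lambda^n_{kk}+\kappa\tV^n[u_k].
\end{equation}

\begin{lemma}\label{lem:grid}
Assume \eqref{eq:W}, and let $\theta^n=\Delta^{-1/2}u_k$ on cell $k$. This strategy maximizes $\CE$ among strategies that are simple on the $n$th grid. The maximum is
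\begin{equation}\label{eq:Vn}
V_n=\frac12\langle m^n,\Lambda^nm^n\rangle+\frac1{2\kappa}\Big(\sum_k\log\det D_k-\log\det\Lambda^n\Big).
\end{equation}
Moreover, $\E[e^{-\kappa\Phi(\theta^n)}\mathbf 1_G(x_k-u_k)]=0$ for every $G\in\cG_{t_k}$.
\end{lemma}

\begin{proof}
For a simple strategy $\theta$, put $v_k=\Delta^{1/2}\theta(t_k)$. Then $\Phi(\theta)=\frac12|x|^2-\frac12\sum_k|x_k-v_k|^2$, and so
\[
\E\,e^{-\kappa\Phi(\theta)}=\E\big[e^{-\kappa|x|^2/2}\big]\ \tE^n\Big[\prod_ke^{\kappa|x_k-v_k|^2/2}\Big].
\]
By \eqref{eq:cond},
\[
\tE^n\big[e^{\kappa|x_k-v_k|^2/2}\mid\cG_{t_k}\big]=(\det D_k)^{-1/2}\exp\big(\tfrac\kappa2(v_k-u_k)^\top D_k^{-1}(v_k-u_k)\big).
\]
This is at least $(\det D_k)^{-1/2}$ if $\kappa>0$, and at most $(\det D_k)^{-1/2}$ if $\kappa<0$. Equality holds when $v_k=u_k$. Conditioning backwards from the last cell and using \eqref{eq:norm} proves optimality and \eqref{eq:Vn}.

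For the last claim, take $v=u$. The factors after the $k$th have constant conditional expectations. The factors before it are $\cG_{t_k}$-measurable. The conditional law of $x_k-u_k$ is symmetric, so the expectation vanishes.
\end{proof}

The grids are nested, so $V_n$ increases to $V(\bG)$.

\subsection{Convergence of the Grid Strategies}

\begin{lemma}\label{lem:conv}
Assume \eqref{eq:W} and $\cK(\bG)<\infty$. Define $\theta^*$ by the last expression in \eqref{eq:policy}. Then $\theta^n\to\theta^*$ in $\cA$.
\end{lemma}

\begin{proof}
The increments of $B$ after $t$ are independent of $\cG_t$. Hence $K_t:=C_t-I$ has the kernel
\[
K_t(s,u)=h(s,u)+h(u,s)^\top+\Cov\big(\lambda(s),\lambda(u)\mid\cG_t\big),\qquad s,u\in[t,T].
\]
Extend this kernel by zero to $[0,T]^2$. Then $\varphi_t=(\gamma I+\kappa K_t)^{-1}m_t$. For $t$ in cell $k$, the step function corresponding to $\Lambda^n_km^n_k$ is
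\[
\varphi^n_t=(\gamma I+\kappa\Pi_nK_{t_k}\Pi_n)^{-1}\Pi_nm_{t_k}.
\]
Both inverses have norm at most $1/\delta$. So $\varphi_t$ and $\varphi^n_t$ have norm at most $\|\lambda\|/\delta$ in $L^2(\mathbb P;\bL)$.

Let $t$ be a time at which the projections onto $\cH_t$ are strongly continuous. As $n\to\infty$, dominated convergence gives $m_{t_k}\to m_t$ in $L^2(\mathbb P;\bL)$ and $K_{t_k}\to K_t$ in Hilbert--Schmidt norm. Since $\Pi_n\to I$ strongly, $\varphi^n_t\to\varphi_t$ in $L^2(\mathbb P;\bL)$.

The value of $\varphi^n_t$ on cell $k$ is $\theta^n(t)$. Reading the equation for $\varphi^n_t$ on that cell gives
\begin{equation}\label{eq:firstcell}
\gamma\theta^n(t)=\lambda^n(t)-\kappa\int_0^Th^n(s,t)^\top\varphi^n_t(s)\,ds,\qquad
h^n(s,t):=\frac1\Delta\int_{t_k}^{t_{k+1}}K_{t_k}(s,u)\,du .
\end{equation}
We show that $h^n\to h$ in $L^2([0,T]^2)$, by treating the three terms of the kernel in turn.
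\begin{itemize}
\item The first term gives the cell average of $h$ in its second variable, which converges to $h$. The restriction $s\geq t_k$ has no effect, because $h(s,u)=0$ for $s<u$.
\item The second term vanishes unless $t_k\leq s\leq u\leq t_{k+1}$. Its contribution has squared norm at most $\iint_{|s-u|\leq\Delta}|h|^2$, which tends to $0$.
\item For $u$ in cell $k$, the square of the third term is at most $\E|\lambda(s)|^2\,\E|\lambda(u)-\lambda^n(u)|^2$. Its contribution has squared norm at most $\|\lambda\|^2\|\lambda-\lambda^n\|^2$, which tends to $0$.
\end{itemize}
The integrals in \eqref{eq:firstcell} and \eqref{eq:policy} differ, in $L^2(\mathbb P)$, by at most
\[
\|h^n(\cdot,t)-h(\cdot,t)\|_{L^2}\,\|\lambda\|/\delta+\|h(\cdot,t)\|_{L^2}\,\|\varphi^n_t-\varphi_t\|_{L^2(\mathbb P;\bL)} .
\]
Both terms tend to $0$ in $L^2(dt)$, the second by dominated convergence. Since $\lambda^n\to\lambda$, the lemma follows.
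\end{proof}

We also need a fact about Gaussian polynomials. Let $\mathcal P_2$ be the closure in $L^2(\mathbb P)$ of the polynomials of degree at most two in elements of $\cH$.

\begin{lemma}\label{lem:chaos}
If $F_n\to F$ in $\mathcal P_2$ and $\E e^F<\infty$, then $e^{F_n}\to e^F$ in $L^p$ for some $p>1$.
\end{lemma}

\begin{proof}
Every $F\in\mathcal P_2$ can be written as $c+\sum_i\big(b_i\zeta_i+\frac12a_i(\zeta_i^2-1)\big)$, with independent standard normal $\zeta_i$ \citep[Chapter 6]{Janson}. Here $\E F^2=c^2+\sum_ib_i^2+\frac12\sum_ia_i^2$. It follows that $\E e^F<\infty$ exactly when all $a_i<1$, and in that case
\[
\E e^F=e^c\prod_i(1-a_i)^{-1/2}\exp\Big(-\frac{a_i}2+\frac{b_i^2}{2(1-a_i)}\Big).
\]
Since $a_i\to0$, finiteness of $\E e^F$ implies $\E e^{qF}<\infty$ for some $q>1$. The same formula shows that $\E e^{q'(F_n-F)}\to1$ for every real $q'$. By H\"older's inequality, $e^{F_n}$ is eventually bounded in $L^{p'}$ for each $1<p'<q$. It converges in probability, so it converges in $L^p$ for each $1<p<q$.
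\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $\theta^*$ be as in Lemma \ref{lem:conv}. Put $M=R-\int_0^\cdot\theta^*ds$ and $M^n=R-\int_0^\cdot\theta^nds$. Then $M^n(t)\to M(t)$ in $L^2$. These variables are Gaussian, so the convergence holds in every $L^q$ with $q<\infty$.

\paragraph{Step 1: Parts (a) and (b).}
Let $s<t$ be grid dates and let $\eta\in\cH_s$. By \eqref{eq:cond}, $\tE^n[\eta(M^n(t)-M^n(s))]=0$ for all large $n$. By \eqref{eq:forms}, $\tE[\eta(M(t)-M(s))]=0$. This extends to all $s<t$ by continuity, approximating $s$ from above, and \eqref{eq:tildedrift} follows.

The difference of two solutions of \eqref{eq:tildedrift} is orthogonal to every $\cA_n$ in the equivalent inner product $\int_0^T\tE[\theta^\top\eta]\,dt$. It is therefore zero, which proves (a).

By Proposition \ref{prop:tilde}(iii) and \eqref{eq:tildedrift},
\begin{equation}\label{eq:avg}
\frac1\varepsilon\int_t^{t+\varepsilon}\varphi_t(s)\,ds=\tE\Big[\frac{R(t+\varepsilon)-R(t)}\varepsilon\,\Big|\,\cH_t\Big]=\tE\Big[\frac1\varepsilon\int_t^{t+\varepsilon}\theta^*(s)\,ds\,\Big|\,\cH_t\Big].
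\end{equation}
By the Lebesgue differentiation theorem for $\cH^N$-valued functions, the right side tends to $\theta^*(t)$ for almost every $t$. This proves (b).

\paragraph{Step 2: Part (c).}
Let $\tilde K=\gamma\Lambda-I=-\kappa\Lambda K$ and $\tilde K^n=-\kappa\Lambda^n\Pi_nK\Pi_n$. Then $\gamma\Lambda^n=I+\tilde K^n$ on the range of $\Pi_n$, and $\tilde K^n\to\tilde K$ in Hilbert--Schmidt norm. By \eqref{eq:total},
\[
\gamma D_k=I+E_k,\qquad E_k:=\tilde K^n_{kk}+\kappa\gamma\tV^n[u_k].
\]
We claim that $\sum_k\|E_k\|_{\HS}^2\to0$. First, $(\sum_k\|\tilde K^n_{kk}\|_{\HS}^2)^{1/2}$ is at most $\|\tilde K^n-\tilde K\|_{\HS}$ plus the $L^2$ norm of the kernel of $\tilde K$ on $\{|s-u|\leq\Delta\}$. Both tend to $0$. Second,
\[
\Tr\tV^n[u_k]\leq\frac1\delta\int_{t_k}^{t_{k+1}}\E|\theta^n(t)|^2dt .
\]
Because $\theta^n$ converges in $\cA$, these numbers have a bounded sum and their maximum tends to $0$. This proves the claim.

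It follows that $\sum_k\log\det(I+E_k)=\sum_k\Tr E_k+o(1)$. Therefore
\[
\sum_k\log\det D_k-\log\det\Lambda^n=\Tr\tilde K^n-\log\det(I+\tilde K^n)+\kappa\gamma\sum_k\Tr\tV^n[u_k]+o(1).
\]
The first two terms on the right add up to $-\log\det_2(I+\tilde K^n)$, which tends to $-\log\det_2(\gamma\Lambda)$. By \eqref{eq:forms} and Lemma \ref{lem:conv},
\begin{equation}\label{eq:varlimit}
\sum_k\Tr\tV^n[u_k]=\int_0^T\Tr\tV^n[\theta^n(t)]\,dt\longrightarrow\int_0^T\Tr\tV[\theta^*(t)]\,dt .
\end{equation}
Letting $n\to\infty$ in \eqref{eq:Vn} proves \eqref{eq:value}. In particular, $V(\bG)<\infty$.

\paragraph{Step 3: The value is attained.}
We have $\Phi(\theta)=\int\theta^\top dB+\int(\theta^\top\lambda-\frac12|\theta|^2)\,dt$. The It\^o isometry and the equivalence of the $L^2$ and $L^4$ norms on $\cH$ show that $\Phi$ is continuous from $\cA$ to $L^2(\mathbb P)$. It maps each $\cA_n$ into $\mathcal P_2$. By Fatou's lemma along a subsequence,
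\[
\E\,e^{-\kappa\Phi(\theta^*)}\leq\lim_ne^{-\kappa V_n}=e^{-\kappa V(\bG)}<\infty .
\]
Lemma \ref{lem:chaos} then gives $e^{-\kappa\Phi(\theta^n)}\to e^{-\kappa\Phi(\theta^*)}$ in $L^p$ for some $p>1$. Hence $\CE(\theta^*)=V(\bG)$.

\paragraph{Step 4: Optimality among all strategies.}
Let $\mathbb Q\sim\mathbb P$ have density proportional to $e^{-\kappa\Phi(\theta^*)}$. For grid dates $s<t$ and $G\in\cG_s$, Lemma \ref{lem:grid} gives, for all large $n$,
\[
\E\big[e^{-\kappa\Phi(\theta^n)}\mathbf 1_G\big(M^n(t)-M^n(s)\big)\big]=0 .
\]
By Step 3 and H\"older's inequality, $\E_{\mathbb Q}[\mathbf 1_G(M(t)-M(s))]=0$. The process $M$ is continuous in every $L^q(\mathbb P)$ with $q<\infty$, and hence in $L^1(\mathbb Q)$. So it is a continuous $\mathbb Q$-martingale, with quadratic variation $tI$.

We finish with the usual change of num\'eraire. For any strategy $\theta$,
\[
U:=e^{\Phi(\theta)-\Phi(\theta^*)}=\exp\Big(\int_0^T(\theta-\theta^*)^\top dM-\frac12\int_0^T|\theta-\theta^*|^2dt\Big)
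\]
is the terminal value of a positive $\mathbb Q$-local martingale that starts at $1$. Thus $\E_{\mathbb Q}U\leq1$. Since $-\kappa<1$, the inequality between power means gives
\[
\CE(\theta)-\CE(\theta^*)=-\frac1\kappa\log\E_{\mathbb Q}\big[U^{-\kappa}\big]\leq\log\E_{\mathbb Q}U\leq0 .
\]
Equality forces $U=1$ almost surely. The local martingale is then a supermartingale that starts and ends at $1$. It is constant, so $\theta=\theta^*$ almost everywhere. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:finite}}
The two conditions are sufficient by Theorem \ref{thm:main}. If one of them fails, we are in one of three cases.

\paragraph{Case 1: $\cK(\bG)=\infty$ and $\gamma<1$.}
Jensen's inequality gives $\CE(\lambda^n)\geq\E\Phi(\lambda^n)=\frac12\|\lambda^n\|^2$, which tends to infinity.

\paragraph{Case 2: $\cK(\bG)=\infty$ and $\gamma>1$.}
Lemma \ref{lem:grid} applies, and $0\prec\Lambda^n_{kk}\preceq D_k\preceq I$. Concavity of $\log\det$ and \eqref{eq:total} give
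\[
\log\det D_k-\log\det\Lambda^n_{kk}\geq\Tr\big[D_k^{-1}(D_k-\Lambda^n_{kk})\big]\geq\kappa\Tr\tV^n[u_k].
\]
Fischer's inequality states that $\det\Lambda^n\leq\prod_k\det\Lambda^n_{kk}$. Hence $V_n\geq\frac12\sum_k\Tr\tV^n[u_k]$.

Let $\Xi_k\preceq C^n$ be the covariance matrix of the whole vector $\E[x\mid\cG_{t_k}]$. Convexity of the matrix inverse gives
\[
\diag(I,\Lambda^n_k)=(I+\kappa C^n-\kappa\Xi_k)^{-1}\succeq\Lambda^n+\kappa\Lambda^n\Xi_k\Lambda^n .
\]
By \eqref{eq:total}, $\tV^n[u_k]\succeq(\Lambda^n\Xi_k\Lambda^n)_{kk}$. Let $\iota_k$ be the embedding of the $k$th block. Then $\gamma^2\Tr\tV^n[u_k]\geq\|\Xi_k^{1/2}(I+\tilde K^n)\iota_k\|_{\HS}^2$, where $\tilde K^n$ is as in Step 2 above. The triangle inequality yields
\[
\gamma\sqrt{2V_n}\geq\Big(\sum_k\Tr(\Xi_k)_{kk}\Big)^{1/2}-\|C\|^{1/2}\|\tilde K^n\|_{\HS}
\geq\big(\|\lambda^n\|^2-\langle m^n,m^n\rangle\big)^{1/2}-\kappa\|C\|^{1/2}\|K\|_{\HS}.
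\]
The right side tends to infinity.

\paragraph{Case 3: $\cK(\bG)<\infty$ and $p\|C\|\geq1$, where $p=1-\gamma$.}
Here $0<p<1$, so $\|C\|>1$. Since $K$ is compact, $\|C\|$ is an eigenvalue of $C$. Let $f$ be a unit eigenfunction, and put $\xi(t)=\int_0^tf^\top dR$. For $a>0$, define $\theta\in\cA$ by
\[
\theta(t)=\frac{a\,\xi(t)}{1+a\int_0^t|f|^2ds}\,f(t).
\]
This strategy uses prices only. Its wealth is the normal mixture of \citet{Robbins}, and It\^o's formula gives
\[
\Phi(\theta)=\frac{a\,\xi(T)^2}{2(1+a)}-\frac12\log(1+a).
\]
The variable $\xi(T)$ is normal with variance $\|C\|\geq1/p$. Whatever its mean,
\[
\E\,e^{p\Phi(\theta)}\geq(1+a)^{-p/2}\Big(1-\frac a{1+a}\Big)^{-1/2}=(1+a)^{\gamma/2}.
\]
Approximate $\theta$ in $\cA$ by simple strategies and apply Fatou's lemma. This gives $e^{pV(\bG)}\geq(1+a)^{\gamma/2}$ for every $a>0$, so $V(\bG)=\infty$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:value}}
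The middle term of \eqref{eq:avg} depends on the flow only through $\cH_t$. This proves (i). Projecting that term onto $\cH^{\bF}_t$ and letting $\varepsilon\downarrow0$ proves the first claim in (ii). Formula \eqref{eq:voi} then follows from \eqref{eq:value} and Pythagoras' theorem.

For (iii), let $\bG$ be the enlarged flow. Lemma \ref{lem:noisy} gives $\cK(\bG)<\infty$, so its value is finite. By \eqref{eq:value} and \eqref{eq:varlimit},
\[
V(\bG)-V(\bF)=\frac\gamma2\lim_n\sum_k\Tr\big(\tV^n[u_k^{\bG}]-\tV^n[u_k^{\bF}]\big).
\]
The density of $\widetilde{\mathbb P}^n$ is $\cF_T$-measurable, so the $e_j$ keep their law and their independence under it. Let $\xi$ collect the $\xi_j$ of the views released by $t_k$, and let $\mathsf J$ be the block-diagonal matrix of their precisions. Gaussian conditioning under $\widetilde{\mathbb P}^n$ gives
\[
\tV^n[u_k^{\bG}]-\tV^n[u_k^{\bF}]=c\,(\Psi+\mathsf J^{-1})^{-1}c^\top .
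\]
Here $c$ is the covariance of $x_k$ with $\xi$, and $\Psi$ is the covariance of $\xi$, both given $\cF_{t_k}$. Neither depends on $\mathsf J$. For any vector $z$,
\[
z^\top(\Psi+\mathsf J^{-1})^{-1}z=\min_w\big\{|w|^2+(z-\Psi^{1/2}w)^\top\mathsf J(z-\Psi^{1/2}w)\big\}.
\]
This is a minimum of nondecreasing affine functions of $\mathsf J$, so it is nondecreasing and concave. Both properties pass to sums and limits. \hfill$\square$

\section{Section \ref{sec5}}

\subsection{Risk-Adjusted Forecasts by Least Squares}
Write $X(0)=x_0+\Gamma_0^{1/2}\zeta$ with $\zeta$ standard normal. Take $\cH$ to be generated by the constants, $\zeta$, $W$, $W'$ and the standardized view errors. We identify its centered part $\cH^\circ$ with the Hilbert space of deterministic \emph{scenarios} $\omega=(z,w,e)$. Here $z$ is a value of $\zeta$, $w\in L^2$ is a value of $dW/dt$, and $e$ collects values of the standardized errors, including $dW'/dt$.

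Each $\xi\in\cH$ corresponds to the continuous affine function $\xi[\omega]=\E\xi+\Cov(\xi,\omega)$, which is obtained by substituting the scenario for the noise. This correspondence is one-to-one, and convergence in $L^2(\mathbb P)$ implies convergence at each $\omega$. In a scenario, the factor path solves $\dot x=\Theta(\mu-x)+L^Xw$, and the return rate is $\bar\alpha+\bar\beta x+\sigma w$. Define
\[
\cS(\omega)=\frac12|\omega|^2+\frac\kappa2\int_0^T|\bar\alpha+\bar\beta x+\sigma w|^2ds=\frac12|\omega|^2+\frac\kappa2\|m+\cR^*\omega\|_{\bL}^2 .
\]
Its Hessian is $I+\kappa\cR\cR^*$. So $\cS$ is uniformly convex exactly when \eqref{eq:W} holds. In that case its minimizer is $-\kappa\cR\Lambda m$. Thus $\tE[\xi]$ is the value of $\xi$ at the minimizer, and $\tV$ is the form of the inverse Hessian. The next lemma is the conditional version of these facts.

\begin{lemma}\label{lem:ls}
Assume \eqref{eq:W}, and let $\cM\subset\cH$ be a closed subspace that contains the constants. Given $\omega$, let $\hat\omega$ minimize $\cS$ over the scenarios at which every element of $\cM$ has the same value as at $\omega$. Then $\tE[\xi\mid\cM][\omega]=\xi[\hat\omega]$. If $\cS$ is replaced by $\cS-\xi$, then $\eta[\hat\omega]$ increases by the risk-adjusted covariance of $\xi$ and $\eta$ given $\cM$.
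\end{lemma}

\begin{proof}
The feasible directions are the $v\in\cH^\circ$ orthogonal to $\cM$. The derivative of $\cS$ in direction $v$ is the affine function $v^\sharp$. By Proposition \ref{prop:tilde}(ii), $\xi-\tE[\xi\mid\cM]=v^\sharp$ for some feasible $v$. This function vanishes at $\hat\omega$, which proves the first claim. On the feasible set, $\xi$ and $v^\sharp$ differ by a constant. The minimizer of $\cS-\xi$ is therefore $\hat\omega+v$, and $\eta$ increases by $\E[v\eta]=\tE[v^\sharp\eta]$.
\end{proof}

We also use a standard fact from deterministic linear-quadratic control \citep[see, e.g.,][]{SLY}. Suppose that the coefficients are bounded and that the control weight is constant and positive definite. Then the cost is uniformly convex in the control if and only if the Riccati equation has a solution on the whole interval. In that case the solution gives the value function and the optimal feedback.

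Our control is $w$, with weight $I+\kappa\sigma^\top\sigma\succ0$. Completing the square gives
\begin{multline}\label{eq:ham}
\max_w\Big\{p^\top\big(\Theta(\mu-x)+L^Xw\big)-\tfrac12|w|^2-\tfrac\kappa2|\bar\alpha+\bar\beta x+\sigma w|^2\Big\}\\
=p^\top\Theta(\mu-x)+\tfrac12p^\top\Sigma^Xp-\tfrac\kappa{2\gamma}|\bar\alpha+\bar\beta x+\rho^\top p|^2 .
\end{multline}
At the maximizer, the return rate is $\gamma^{-1}(\bar\alpha+\bar\beta x+\rho^\top p)$. When $p=Ax+b$ with $A$ symmetric, the right side of \eqref{eq:ham} equals $\frac12x^\top\mathsf R(A)x+x^\top\mathsf S(A,b)$ plus a term that does not depend on $x$.

\subsection{Proof of Theorem \ref{thm:factor}}
Let $\bF$ be the flow $\bF^0$ enlarged by the released views. It contains both $\bF^0$ and $\bG$.

\paragraph{Step 1: Finiteness.}
Lemma \ref{lem:drift} gives $\cK(\bF^0)<\infty$. Standardize the views and expand the rolling forecast in an orthonormal basis of $L^2$. The views then have the form required in Lemma \ref{lem:noisy}, with $\sum_i\Var[\xi_i]<\infty$. Hence $\cK(\bG)\leq\cK(\bF)<\infty$.

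By Theorem \ref{thm:finite}, $V(\bG)<\infty$ exactly when \eqref{eq:W} holds, that is, when $\cS$ is uniformly convex. It is uniformly convex in $w$ exactly when $A_0$ exists on $[0,T]$. After minimizing over $w$, the remaining Hessian in $z$ is $I-\Gamma_0^{1/2}A_0(0)\Gamma_0^{1/2}$. So \eqref{eq:W} and \eqref{eq:Wfactor} are equivalent. We assume them from now on.

\paragraph{Step 2: The policy for $\bF$.}
Fix $t<T$ and apply Lemma \ref{lem:ls} to $\cH^{\bF}_t$. The constraints fix $x(0)$, the path of $w$ up to $t$, and the values $y_j$ and $\dot y$ of the released views. It remains to choose $w$ on $[t,T]$ to minimize
\begin{multline}\label{eq:lq}
\frac12\int_t^T\big(|w|^2+\kappa|\bar\alpha+\bar\beta x+\sigma w|^2\big)ds\\
+\frac12\sum_{j:\,\tau_j\leq t<T_j}\big|\Omega_j^{-1/2}(y_j-P_jx(T_j))\big|^2+\frac12\int_t^{(t+\ell)\wedge T}\big|\Omega^{-1/2}(\dot y-Px)\big|^2ds .
\end{multline}
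This problem is uniformly convex from every starting time, because $\cS$ is uniformly convex and the added terms are convex. Apply the linear-quadratic fact backwards, on the successive intervals between the dates $T_j$ and $t+\ell$. By \eqref{eq:ham}, the resulting equations are \eqref{eq:ric}, which therefore has a solution. The minimum from $x(t)=x$ is $-g_1(x)$, where
\[
g_1(x)=\tfrac12x^\top A_1(t)x+x^\top b_1(t)+\text{a term free of }x .
\]
The optimal return rate at time $s$ is $\gamma^{-1}\big(\bar\alpha+\bar\beta x(s)+\rho^\top(A^t(s)x(s)+b^t(s))\big)$, which is right-continuous at $s=t$. By \eqref{eq:avg}, for almost every $t$,
\begin{equation}\label{eq:thetaF}
\gamma\,\theta^{\bF}(t)=\bar\alpha+\bar\beta X(t)+\rho^\top\big(A_1(t)X(t)+b_1(t)\big).
\end{equation}
Without views, the same argument gives $\theta^{\bF^0}$ and a function $g_0$, with $(A_0,b_0)$ in place of $(A_1,b_1)$.

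\paragraph{Step 3: The policy for $\bG$.}
The vector $b_1(t)$ is $\cG_t$-measurable. By Corollary \ref{cor:value}(ii), $\theta^{\bG}(t)$ is given by \eqref{eq:thetaF} with $X(t)$ replaced by $\tilde x=\tE[X(t)\mid\cH^{\bG}_t]$. We compute $\tilde x$ with Lemma \ref{lem:ls}.

Split $\omega=(\omega_-,\omega_+)$. The part $\omega_-$ contains $z$, the path of $w$ up to $t$, and the errors of views about dates up to $t$. Returns up to $t$ are fixed by the constraints, so their contribution to $\cS$ is constant. Minimizing over $\omega_+$ leaves $\frac12|\omega_-|^2-g_1(x(t))$, subject to the data about dates up to $t$.

Write $\omega_-$ as the feasible scenario of least norm plus a feasible direction $v$. By the orthogonal decomposition of $X(t)$ under $\mathbb P$, we have $x(t)=\hat x+Uv$ for a linear map $U$ with $UU^*=\Gamma$. The problem becomes
\[
\min_v\ \tfrac12|v|^2-g_1(\hat x+Uv).
\]
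Uniform convexity makes $I-U^*A_1U$ invertible, and hence also $I-\Gamma A_1$. The first-order condition is $v=U^*(A_1\tilde x+b_1)$. Thus $\tilde x=\hat x+\Gamma(A_1\tilde x+b_1)$. Together with $\pi=(\Sigma^S)^{-1/2}\theta$, this gives \eqref{eq:pifactor}.

Subtracting $c^\top X(t)$ from $\cS$ replaces $b_1$ by $b_1+c$. By the second part of Lemma \ref{lem:ls},
\begin{equation}\label{eq:tGamma}
\tV[X(t)-\tilde x(t)]=(I-\Gamma A_1)^{-1}\Gamma .
\end{equation}

\paragraph{Step 4: The value.}
Let $\psi=(A_1-A_0)X(t)+b_1-b_0$, with all coefficients evaluated at $t$. We claim that
\begin{equation}\label{eq:score}
\tE[\psi]=0,\qquad\tV[\psi]=A_0(t)-A_1(t).
\end{equation}
Complete the square in $\omega_+$. The part of $\cS$ that refers to dates after $t$ equals $-g_0(x(t))+\frac12|\chi|^2$, where $\chi$ is affine in $(x(t),\omega_+)$ and boundedly invertible in $\omega_+$. In the coordinates $(\omega_-,\chi)$, the function $\cS$ is the sum of $\frac12|\chi|^2$ and a function of $\omega_-$. So $\chi$ has risk-adjusted mean zero and covariance $I$.

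The released views about later dates can be written as $y=y_0+Gx(t)+O\chi$, for bounded linear maps $G$ and $O$. The map $O$ is onto, because each view has its own error. Minimizing $\frac12|\chi|^2$ for given $y$ is the problem \eqref{eq:lq}, so
\[
g_1(x)=g_0(x)-\tfrac12\big|(OO^*)^{-1/2}(y-y_0-Gx)\big|^2 .
\]
Differentiating in $x$ gives $\psi=G^*(OO^*)^{-1}O\chi$ and $A_0-A_1=G^*(OO^*)^{-1}G$. This proves \eqref{eq:score}.

By Steps 2 and 3,
\[
\gamma(\theta^{\bF}-\theta^{\bF^0})=\rho^\top\psi,\qquad \gamma(\theta^{\bF}-\theta^{\bG})=(\bar\beta+\rho^\top A_1)(X-\tilde x).
\]
Apply \eqref{eq:voi} to $\bF^0\subset\bF$ and to $\bG\subset\bF$, and insert \eqref{eq:score} and \eqref{eq:tGamma}. Subtracting the two identities gives \eqref{eq:Vfactor}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:random}}
Condition on the whole calendar $\mathbf c$. By independence, the market and the views then form the model of Theorem \ref{thm:factor} with a fixed calendar. Every strategy $\theta$ of the investor becomes a strategy in that model. Hence
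\[
-\frac1\kappa\log\E\big[e^{-\kappa\Phi(\theta)}\mid\mathbf c\big]\leq V(\mathbf c),
\]
with equality for \eqref{eq:pifactor}. At time $t$, formula \eqref{eq:pifactor} uses only the calendar entries and the data released by $t$, so the investor can follow it. Taking expectations of the conditional utilities proves optimality and the formula for the certainty equivalent.

If $\ell=0$ and $T_j\leq\tau_j$ for all $j$, then $A_1=A_0$. Under \eqref{eq:Wfactor}, formula \eqref{eq:Vfactor} gives $V(\mathbf c)\leq V(\bF^0)<\infty$ for every calendar, so the value is finite. If \eqref{eq:Wfactor} fails, Theorem \ref{thm:factor} shows that strategies based on prices alone give an infinite value. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:rolling}}
The number $-x^\top A_0(t)x$ is the minimum of $\int_t^T(|w|^2+\kappa|\bar\beta x(s)+\sigma w|^2)\,ds$, subject to $\dot x=-\Theta x+L^Xw$ and $x(t)=x$. For $\kappa>0$ it is nonnegative and increases with $T-t$. Taking $w=0$ shows that it is bounded, because $e^{-\Theta s}$ decays exponentially. Hence $A_0(t)$ converges to some $A_\infty\preceq0$, and $\mathsf R(A_\infty)=0$.

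Here $\Gamma=0$, so $V(\bG)-V(\bF^0)=\frac1{2\gamma}\int_0^T\Tr[\rho^\top Q^t(t)\rho]\,dt$, where $Q^t=A_0-A^t$. The function $Q^t$ vanishes from $(t+\ell)\wedge T$ onwards. Before that time, \eqref{eq:ric} gives
\[
-(Q^t)'=J+Q^tF(s)+F(s)^\top Q^t-Q^t\tilde\Sigma Q^t,\qquad F(s)=\tilde\Sigma A_0(s)-\Theta-\tfrac\kappa\gamma\rho\bar\beta .
\]
We have $\tilde\Sigma\succeq0$, because $\Sigma^X\succeq\rho\rho^\top$. So $Q^t$ lies between $0$ and the solution of the equation without its quadratic term. It is therefore bounded, uniformly in $t$ and $T$. As $T-t\to\infty$, $F(s)$ tends to $F$ uniformly on $[t,t+\ell]$, and Gronwall's inequality gives $Q^t(t)\to Q(\ell)$. Averaging over $t$ proves the formula for $g(\ell)$.

Now let $d=N=1$ and $\Sigma^X>0$, so that $\tilde\Sigma>0$. The equation $\mathsf R(A_\infty)=0$ gives $F^2=f^2$. If $\bar\beta\neq0$, the two roots of $\mathsf R$ have opposite signs, and $A_\infty\leq0$ is the smaller one, so $F=-f$. If $\bar\beta=0$, then $A_\infty=0$ and $F=-\Theta=-f$. Finally, $Q(\ell)=J/(f+\nu\coth(\nu\ell))$ solves $Q'=J-2fQ-\tilde\Sigma Q^2$ with $Q(0)=0$. \hfill$\square$

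\end{appendices}
\end{document}
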